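# Small Echelon and Shifted Weak Popov Forms of Rectangular Polynomial Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hermite form of an $m\times n$ polynomial matrix of degree $d$ can be larger than the matrix by a factor of order $m$. We ask how much of this growth remains when the form need not be normalized. For every $M$ of full row rank and every shift, we show that some nonsingular polynomial matrix $U$ puts $UM$ in shifted weak Popov form with $k$th largest row degree at most $md/k$. This covers echelon forms, for which the bound is attained generically. We compute $U$ and $UM$ deterministically in $\tilde O(m^{\omega-1}nd)$ field operations. If $U$ must be unimodular, growth of order $m$ can be unavoidable. For that case we give an output-sensitive algorithm whose row degrees are within any fixed factor $1+\varepsilon$ of the minimum. For generic matrices, it finds an echelon basis in $\tilde O(m^{\omega-1}nd)$ operations.

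## 1 Introduction

Let $\mathbb K$ be a field, and let $M\in\mathbb K[x]^{m\times n}$ have full row rank and degree at most $d$, with $d\ge1$. Its *row space* is the $\mathbb K[x]$-module generated by its rows. Two kinds of conditions single out the Hermite form among the bases of this module. One concerns the shape: the matrix is in echelon form. The other is a normalization of the columns containing pivots. Shifted Popov forms [BLV06] are defined in the same way, and there the shape condition alone gives the shifted weak Popov forms [MS03]. We study how small a matrix of the required shape can be, and how fast a small one can be found.

Costs are numbers of operations in $\mathbb K$, the notation $\tilde O(\cdot)$ hides logarithmic factors, and $2<\omega\le3$ is a feasible exponent for matrix multiplication. The *size* of a matrix is the number of coefficients in its dense representation. We write $H_m=1+\frac12+\dots+\frac1m$.

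For square matrices, normalization keeps the output small. Hermite and shifted Popov forms then have size $O(m^2d)$ and are computed in $\tilde O(m^\omega d)$ operations [LNZ17, NV17]. These algorithms avoid the transformation matrix, whose size can be $\Theta(m^3d)$. More recent work obtains submatrices of the Hermite form faster for structured input [BNP26].

For rectangular matrices, Neiger, Rosenkilde and Solomatov [NRS18] compute the Popov form in $\tilde O(m^{\omega-1}nd)$ operations. They point out that the Hermite form can have size $\Omega(m^2(n-m)d)$, and accordingly set for it the larger target $\tilde O(m^\omega nd)$, which they reach. For a general shift $\mathbf s$, they obtain that larger cost if the pivot columns are given, and $\tilde O(m^{\omega-1}n(d+\max\mathbf s-\min\mathbf s))$ otherwise. Fraction-free elimination [Bar68] shows similar growth, with rows of degrees up to $d,2d,\dots,md$. The column rank profile can be found at the smaller cost [LNVZ22], but it only locates the pivots of an echelon form.

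Is this growth caused by the shape, by the normalization, or by the requirement to generate the whole row space? To our knowledge, the question has not been studied. Our first result is that the shape alone costs only a logarithmic factor.

**Theorem 1.1.** *Let $M\in\mathbb K[x]^{m\times n}$ have full row rank, let $D$ be the sum of its row degrees, and let $\mathbf s\in\mathbb Z^n$. One can deterministically compute a nonsingular $U\in\mathbb K[x]^{m\times m}$ and $W=UM$ in $\mathbf s$-weak Popov form such that, for all $k$, the $k$th largest row degree of each of $U$ and $W$ is at most $\lfloor D/k\rfloor$. The cost is $\tilde O(m^{\omega-2}n(m+D))$. For a suitable shift, $W$ is in echelon form.*

Since $D\le md$, the cost is in $\tilde O(m^{\omega-1}nd)$ for every shift, and $W$ has size at most $n(m+mdH_m)$. For Gaussian elimination over $\mathbb K(x)$, transformation included, this saves a factor $m$ over the bound $\tilde O(m^\omega nd)$.

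The matrix $U$ need not be unimodular, so $W$ need not be a basis of the row space. For bases, let $\nu_i$ be the least possible degree of the $i$th row of an $\mathbf s$-weak Popov basis, and let $|\boldsymbol\nu|=\sum_i\nu_i$. Our second result is an algorithm whose cost adapts to these minima.

**Theorem 1.2.** *Fix $0<\varepsilon\le1$. Given $\mathbf s\in\mathbb Z^n$ and $M\in\mathbb K[x]^{m\times n}$ of full row rank and degree at most $d$, one can deterministically compute an $\mathbf s$-weak Popov basis of the row space whose $i$th row has degree at most $(1+\varepsilon)\nu_i$ for all $i$. The cost is $\tilde O(m^{\omega-2}n(md+|\boldsymbol\nu|))$. Estimating all $\nu_i$ within the factor $1+\varepsilon$ costs only $\tilde O(m^{\omega-1}nd)$.*

Finally, we compare sizes in the echelon case. A property holds for *generic* $M$ if it holds outside the zero set of a nonzero polynomial in the $mn(d+1)$ coefficients of $M$. (Over a small finite field, no matrix need be generic.)

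**Theorem 1.3.** *Let $2\le m\le n$ and $d\ge1$.*

1. *For generic $M$, consider any echelon matrix with $m$ nonzero rows from the row space. Its $k$th row from the bottom has degree at least $\lfloor md/k\rfloor$, and its size is at least $(n-m+1)\,md\,H_m$.*
2. *For generic $M$, some echelon basis has row degrees summing to at most $md(1+H_{m-1})$, whereas the Hermite form has size at least $(n-m+1)m^2d/2$.*
3. *If $m$ divides $n$, then over any field there is an $M$ of degree $d$ all of whose echelon bases have size at least $(n-m)(m^2-1)d/6$.*

By the first item, Theorem 1.1 is sharp for all $k$ at once. By the second, Theorem 1.2 yields an echelon basis of a generic matrix in $\tilde O(m^{\omega-1}nd)$ operations. By the third, Theorem 1.1 would be false with $U$ unimodular.

The closest precedent for Theorem 1.1 is the work of Storjohann and Villard [SV05], who compute independent kernel vectors of small total degree without requiring a module basis. We borrow from it, and from [ZLS12], the strategy of raising the degree while lowering the dimension. Our main tool (Section 3) runs the recursion for approximant bases of [BL94, GJV03] along an ordering of the coefficients dictated by the shift, and extracts selected intermediate rows. Section 4 deduces Theorem 1.1. Section 5 uses the resulting small form to shrink the linear systems behind Theorem 1.2 to a size independent of the degrees sought. Section 6 proves Theorem 1.3.

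## 2 Preliminaries

### 2.1 Degrees and pivots

Tuples are compared entrywise, and $|\mathbf r|$ is the sum of the entries of $\mathbf r$. The $\mathbf r$-degree of a row vector is $\deg_{\mathbf r}v=\max_i(\deg v_i+r_i)$. The tuples $\operatorname{rdeg}A$, $\operatorname{rdeg}_{\mathbf r}A$ and $\operatorname{cdeg}A$ list the row degrees, row $\mathbf r$-degrees and column degrees of $A$. Zero rows and columns are ignored in sums of degrees. The submatrix formed by the columns in $J$ is $A_{*,J}$.

A matrix $A$ of full row rank is *$\mathbf r$-reduced* if it has the *predictable degree property*: $\deg_{\mathbf r}(vA)=\deg_{\mathbf r'}v$ for all $v$, where $\mathbf r'=\operatorname{rdeg}_{\mathbf r}A$. *Reduced* means $\mathbf 0$-reduced.

Let $e_j$ be the $j$th unit vector. A shift $\mathbf s$ orders the monomials $x^ae_j$ lexicographically by $(a+s_j,j)$. The largest monomial occurring in $v\ne0$ is $\operatorname{lm}_{\mathbf s}(v)$, and its column is the *$\mathbf s$-pivot index* of $v$. A matrix is in *$\mathbf s$-weak Popov form* if its rows are nonzero and have strictly increasing pivot indices. It is then $\mathbf s$-reduced. It is in *$\mathbf s$-Popov form* if moreover each pivot entry is monic and has larger degree than the other entries of its column.

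The row space of $M$ has a unique $\mathbf s$-Popov basis $P$. Its pivot indices $\pi_1<\dots<\pi_m$ form the *pivot support* $\pi$. By [NRS18, Lem. 5.1], $M_{*,\pi}$ is nonsingular and $\deg P\le|\operatorname{rdeg}M|$. With $\hat{\mathbf s}=\operatorname{rdeg}_{\mathbf s}P$, the map $x^ae_j\mapsto x^a\operatorname{lm}_{\mathbf s}(P_{j,*})$ is strictly increasing from the $\hat{\mathbf s}$-order to the $\mathbf s$-order. Hence
$$\operatorname{lm}_{\hat{\mathbf s}}(q)=x^ae_j\iff\operatorname{lm}_{\mathbf s}(qP)=x^a\operatorname{lm}_{\mathbf s}(P_{j,*}).\tag{1}$$

In particular, every nonzero vector of the row space has its pivot index in $\pi$. By successive cancellation of leading terms, $m$ vectors of the row space form an $\mathbf s$-weak Popov basis exactly when their leading monomials are those of the rows of $P$. The rows can thus be chosen independently, and
$$\nu_j=\min\{\deg(qP):\operatorname{lm}_{\hat{\mathbf s}}(q)=e_j\}\le|\operatorname{rdeg}M|.\tag{2}$$

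A matrix is in *echelon form* if the first nonzero entries of its rows lie in strictly increasing columns. Consider the *Hermite shift* $(nT,\dots,2T,T)$, where $T=md+1$. For this shift, $P$ is the Hermite form [NRS18, Sec. 5.2], and a nonzero vector of degree at most $md$ has its pivot at its first nonzero entry. Also, a pivot entry of degree at most $md$ has only zeros on its left. So all weak Popov bases for this shift are echelon bases. Conversely, a row of degree at most $md$ in an echelon basis has the leading monomial of the corresponding row of $P$. Since $\deg P\le md$, it follows that $\nu_j$ is the least degree of the $j$th row of an echelon basis.

### 2.2 Reversal

Let $\mathbf r\ge0$ and $\operatorname{rdeg}A\le\mathbf r$. Write $z^{\mathbf r}=\operatorname{diag}(z^{r_i})$ and $\tilde A=z^{\mathbf r}A(1/z)$, a matrix over $\mathbb K[z]$. For a polynomial vector $\lambda$, put $\lambda^{[\tau]}=z^\tau\lambda(1/z)z^{-\mathbf r}$. Then
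$$\lambda^{[\tau]}\tilde A=z^\tau(\lambda A)(1/z).\tag{3}$$
The vector $\lambda^{[\tau]}$ is polynomial in $z$ if and only if $\deg_{\mathbf r}\lambda\le\tau$. Moreover, $\lambda\mapsto\lambda^{[\tau]}$ is a bijection between the vectors of $\mathbf r$-degree at most $\tau$ over $\mathbb K[x]$ and those over $\mathbb K[z]$.

### 2.3 Computational tools

We use the following deterministic results.

**(T1)** [JNV20, Thm. 1.1, Lem. 2.2] Let $\operatorname{cdeg}F<\mathbf d$, where $F$ has $m\in O(|\mathbf d|)$ rows. For any shift, the shifted Popov basis $B$ of $\{h:hF=0\bmod z^{\mathbf d}\}$ costs $\tilde O(m^{\omega-1}|\mathbf d|)$, and $|\operatorname{cdeg}B|\le|\mathbf d|$.

**(T2)** [LNVZ22, Thms. 3.3 and 4.1] Let $A$ have $m$ rows and $\Theta(m)$ columns, with $\operatorname{rdeg}A\le\mathbf r$ and $\mathbf r\ge0$. An $\mathbf r$-reduced left kernel basis $K$ costs $\tilde O(m^{\omega-1}(m+|\mathbf r|))$, and $|\operatorname{rdeg}_{\mathbf r}K|\le|\mathbf r|$.

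**(T3)** [NRS18, Thm. 1.1, Sec. 6] The unshifted Popov form of $M$ costs $\tilde O(m^{\omega-1}nd)$. For any shift, given $\pi$, one finds $P_{*,\pi}$ and $V=M_{*,\pi}P_{*,\pi}^{-1}$ in $\tilde O(m^\omega d)$ operations. The matrix $V$ is unimodular and $M=VP$.

**(T4)** [NV17, Prop. 3.6, Thm. 1.2] Let $G$ be a nonsingular $m\times m$ Hermite form with $\Delta=\deg\det G\ge m$. Let $\operatorname{Rem}(F)$ be the unique matrix congruent to $F$ modulo the row space of $G$ whose column degrees are less than those of $G$. If $F=\operatorname{Rem}(F)$, each of the following costs $\tilde O(m^{\omega-1}\Delta)$:

- $\operatorname{Rem}(AF)$, when $A$ and $F$ are $m\times m$ and $|\operatorname{cdeg}A|\le\Delta$;
- any shifted Popov basis of $\{g:\operatorname{Rem}(gF)=0\}$, when $F$ has between $m$ and $2m$ rows.

**(T5)** [Sto03; NV17, Lem. 3.3] Let $V$ be $m\times m$ of degree at most $d$ with $V(0)$ invertible, and let $Q$ have $\kappa\le m$ rows. Then $QV^{-1}\bmod x^{t+1}$ costs $\tilde O(m^{\omega-1}(md+\kappa t))$.

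We also need three unbalanced products. The first two are standard uses of partial linearization.

**Lemma 2.1.**

(a) *If $A,B$ have dimensions at most $m$, with $|\operatorname{rdeg}A|\le S$ and $|\operatorname{cdeg}B|\le S$, then $AB$ costs $\tilde O(m^{\omega-1}(m+S))$.*

(b) *If $B$ is $m\times m$, $\operatorname{cdeg}F<\mathbf d$, and both $m$ and $|\operatorname{cdeg}B|$ are at most $N=|\mathbf d|$, then $BF\bmod z^{\mathbf d}$ costs $\tilde O(m^{\omega-1}N)$.*

(c) *Let $B$ be $m\times n$ with $m\le n$ and $\operatorname{rdeg}B\le\mathbf r$, where $\mathbf r\ge0$ and $|\mathbf r|\le S$. If $A$ has at most $m$ rows and $|\operatorname{rdeg}_{\mathbf r}A|\le S$, then $AB$ costs $\tilde O(m^{\omega-2}n(m+S))$.*

*Proof.* For (a), cut the rows of $A$ and the columns of $B$ into slices of $1+\lceil S/m\rceil$ consecutive coefficients. Each matrix gives at most $2m$ slices. Multiply the sliced matrices and recombine.

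For (b), let $w=\lceil N/m\rceil$. Slicing columns gives $B=\bar BE$, where $\bar B$ has degree less than $w$ and at most $2m$ columns, and the rows of $E$ have the form $z^{iw}e_j$. Forming $\bar F=EF\bmod z^{\mathbf d}$ requires no arithmetic. Fewer than $m$ columns of $\bar F$ have $d_j>w$, and we multiply $\bar B$ by them using (a). Group the other columns according to $2^{i-1}<d_j\le2^i$. Group $i$ has at most $2N/2^i$ columns, and $2^i<2w$. Working modulo $z^{2^i}$, it costs $\tilde O(\lceil 2N/(2^im)\rceil m^\omega2^i)\subseteq\tilde O(m^{\omega-1}N)$.

Item (c) is [ZLS12, Thm. 3.7], as stated in [LNZ17, Thm. 2.1], applied to blocks of $m$ columns of $B$. ∎

## 3 Approximants with a prescribed first term

In this section we are given an order $\mathbf d\in\mathbb Z_{>0}^n$, a matrix $F$ over $\mathbb K[z]$ with at most $m$ rows and $\operatorname{cdeg}F<\mathbf d$, and a shift $\mathbf r\ge0$ indexed by its rows. A *position* is a pair $(b,j)$ with $0\le b<d_j$. It refers to the coefficient of $z^b$ in column $j$. The $N=|\mathbf d|$ positions come with a total ordering $\prec$ such that $(b,j)\prec(b+1,j)$.

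The *first position* of a vector is the $\prec$-least position at which it has a nonzero coefficient. For each position $p$, define
$$c(p)=\min\{\deg_{\mathbf r}h:\ hF\bmod z^{\mathbf d}\text{ has first position }p\}\in\mathbb Z_{\ge0}\cup\{\infty\}.$$
A vector $h$ attaining this minimum is a *witness* for $p$. Listing all witnesses would be too expensive, so we first compute the values and then recover only the witnesses needed.

> **Algorithm 1: FirstTerms**
>
> *Input:* $F,\mathbf d,\mathbf r,\prec$ as above.
> *Output:* $c(p)$ for all positions $p$.
>
> 1. If $F$ is zero or empty, return $\infty$ for all positions.
> 2. If $F$ has more than $N$ rows, sort them by nondecreasing shift and delete each row that is a $\mathbb K$-linear combination of earlier ones.
> 3. If $N=1$, return the shift of the only row.
> 4. Let $\mathbf d'\le\mathbf d$ describe the first $\lceil N/2\rceil$ positions. Obtain their values recursively from $(F\bmod z^{\mathbf d'},\mathbf d',\mathbf r)$.
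> 5. $B\leftarrow$ the $\mathbf r$-Popov basis of $\{h:hF=0\bmod z^{\mathbf d'}\}$. Store $B$.
> 6. $F'\leftarrow(BF\bmod z^{\mathbf d})z^{-\mathbf d'}$ and $\mathbf r'\leftarrow\operatorname{rdeg}_{\mathbf r}B$.
> 7. Obtain the other values recursively from $(F',\mathbf d-\mathbf d',\mathbf r')$.
>
> Recursive calls inherit $\prec$ and omit columns of order zero.

**Proposition 3.1.** *Algorithm 1 finds all values $c(p)$ in $\tilde O(m^{\omega-1}N)$ operations. Afterwards, witnesses for any $\kappa\le m$ positions with $c(p)\le t$ can be computed in $\tilde O(m^{\omega-1}(N+\kappa t))$ operations.*

*Proof.* A row $i$ deleted at Step 2 equals $\sum_k\alpha_kF_{k,*}$, a sum over retained rows with $r_k\le r_i$. Adding $\alpha_kh_i$ to each $h_k$ and setting $h_i=0$ preserves $hF$ and does not increase $\deg_{\mathbf r}h$. So this step preserves the values, and witnesses extend by zeros. At Step 3, $F$ is a nonzero constant and $h=1$ is a witness.

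Whether a position in the first half is the first position of $hF$ depends only on $F\bmod z^{\mathbf d'}$. This justifies Step 4. If the first position of $hF$ lies in the second half, then $h=h'B$ for some $h'$. For every $h'$, we have $\deg_{\mathbf r}(h'B)=\deg_{\mathbf r'}h'$ and
$$h'BF\bmod z^{\mathbf d}=(h'F'\bmod z^{\mathbf d-\mathbf d'})\,z^{\mathbf d'}.$$
Hence Step 7 gives the right values, and multiplication by $B$ turns its witnesses into witnesses for $F$.

Consider a call with $N'$ positions. Step 2 is performed only if $N'<m$. It is a row rank profile computation over $\mathbb K$, of cost $O(mN'^{\,\omega-1})\subseteq O(m^{\omega-1}N')$. From then on there are at most $m'=\min(m,N')$ rows, so Steps 5 and 6 cost $\tilde O(m^{\omega-1}N')$ by (T1) and Lemma 2.1(b). On each of the $O(\log(2N))$ levels of recursion, the numbers $N'$ sum to at most $N$. This proves the first bound.

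Witnesses are carried from the leaves to the root. Suppose that the second half of a call contains $\kappa'$ requested positions, so that $\kappa'\le m'$. All shifts are nonnegative, hence the witnesses $h'$ for these positions have degree at most $t$. Since $|\operatorname{cdeg}B|\le N'$, Lemma 2.1(a) in dimension $m'$ multiplies them by $B$ in $\tilde O(m^{\omega-1}(N'+\kappa't))$ operations. On each level the numbers $\kappa'$ sum to at most $\kappa$, which gives the second bound. ∎

## 4 Small forms via a nonsingular transformation

### 4.1 Pivots reached in small degree

Let $\mathbf r\ge\operatorname{rdeg}M$ and $D=|\mathbf r|$. For a column $j$, define
$$\mu_j=\min\{\deg_{\mathbf r}\lambda:\ \lambda M\text{ has }\mathbf s\text{-pivot index }j\},$$
which is finite exactly when $j\in\pi$. Let $X_\tau=\{j:\mu_j\le\tau\}$. A dimension count, in the manner of Siegel's lemma, shows that most pivots are reached early.

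**Lemma 4.1.** *For every integer $\tau\ge0$, we have $m-\#X_\tau\le D/(\tau+1)$.*

*Proof.* The vectors $\lambda$ with $\deg_{\mathbf r}\lambda\le\tau$ form a $\mathbb K$-vector space of dimension at least $m(\tau+1)-D$. If such a $\lambda$ is nonzero, then $\lambda M$ has degree at most $\tau$ and its pivot index is in $X_\tau$. Hence $\lambda\mapsto\lambda M_{*,X_\tau}$ injects this space into one of dimension $(\tau+1)\#X_\tau$. ∎

To find these pivots, fix $t\ge0$. Consider the instance of Section 3 with matrix $\tilde M\bmod z^{t+1}$, order $(t+1,\dots,t+1)$ and shift $\mathbf r$. Order the positions $(b,j)$ by lexicographically *decreasing* $(s_j-b,j)$. The shift $\mathbf s$ enters only through this ordering, which is why it does not affect the cost.

**Lemma 4.2.** *Let $0\le\tau\le t$. Then $\mu_j\le\tau$ if and only if $c(b,j)\le\tau$ for some $b$. In that case a witness for $(b,j)$ has the form $\lambda^{[\tau]}$, where $\deg_{\mathbf r}\lambda\le\tau$ and $\lambda M$ has $\mathbf s$-pivot index $j$.*

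*Proof.* Let $\lambda\ne0$ have $\mathbf r$-degree at most $\tau$. By (3), $\lambda^{[\tau]}\tilde M$ has degree at most $\tau$, so truncation leaves it unchanged. Its coefficient at $(b,j)$ is that of $x^{\tau-b}e_j$ in $\lambda M$. By the choice of ordering, its first position is $(b,j)$ exactly when $\operatorname{lm}_{\mathbf s}(\lambda M)=x^{\tau-b}e_j$. The bijection of Section 2.2 now gives both claims. ∎

### 4.2 Finding the remaining pivots

The last pivots may need degree $D$, and taking $t=D$ directly would lose a factor $m$. Instead, we continue in the submodule of vectors that vanish on the columns already found. Its rank is smaller, and its degree sum is still bounded by $D$.

> **Algorithm 2: SmallForm**
>
> *Input:* $M\in\mathbb K[x]^{m\times n}$ of full row rank, $\mathbf r\ge\operatorname{rdeg}M$, $\mathbf s\in\mathbb Z^n$.
> *Output:* a nonsingular $U$ such that $UM$ is in $\mathbf s$-weak Popov form.
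>
> 1. $t\leftarrow\lfloor2|\mathbf r|/m\rfloor$. Run FirstTerms on the instance of Lemma 4.2.
> 2. Deduce $X=X_t$ and, for each $j\in X$, a vector $\lambda_j$ of $\mathbf r$-degree $\mu_j$ such that $\lambda_jM$ has pivot index $j$.
> 3. If $\#X=m$, return the rows $\lambda_j$ by increasing $j$.
> 4. $K\leftarrow$ an $\mathbf r$-reduced left kernel basis of $M_{*,X}$, and $\mathbf r'\leftarrow\operatorname{rdeg}_{\mathbf r}K$.
> 5. $U'\leftarrow$ SmallForm$(KM,\mathbf r',\mathbf s)$.
> 6. Return the $\lambda_j$ and the rows of $U'K$, sorted by their associated pivot indices.

**Proposition 4.3.** *Algorithm 2 meets its specification at cost $\tilde O(m^{\omega-2}n(m+D))$. The $k$th largest entry of $\operatorname{rdeg}_{\mathbf r}U$ is at most $\lfloor D/k\rfloor$. In particular, $|\operatorname{rdeg}_{\mathbf r}U|\le DH_m$.*

*Proof.* By Lemma 4.2, Step 2 amounts to choosing, for each $j\in X$, a witness for a position $(b,j)$ of least value. Lemma 4.1 gives $m-\#X<m/2$. Since $X\subseteq\pi$, the columns of $M_{*,X}$ are independent. Thus $KM$ has full row rank $m-\#X$, with $\operatorname{rdeg}(KM)\le\mathbf r'$, and $|\mathbf r'|\le D$ by (T2).

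The row space of $KM$ lies in that of $M$ and vanishes on the columns $X$. Its pivot support is therefore contained in $\pi\setminus X$, and equals it by cardinality. By induction, $UM$ has $m$ nonzero rows with pivot indices $\pi$. In particular, $U$ is nonsingular.

We next show by induction that, for each $\tau\ge0$, at most $D/(\tau+1)$ rows of $U$ have $\mathbf r$-degree greater than $\tau$.

- If $\tau<t$, each such row is either some $\lambda_j$ with $\mu_j>\tau$, or is associated with a pivot outside $X_t$. In both cases its pivot lies in $\pi\setminus X_\tau$, and Lemma 4.1 applies.
- If $\tau\ge t$, all such rows belong to $U'K$. Since $\operatorname{rdeg}_{\mathbf r}(U'K)=\operatorname{rdeg}_{\mathbf r'}U'$ and $|\mathbf r'|\le D$, the induction hypothesis applies.

If the $k$th largest degree is $u\ge1$, taking $\tau=u-1$ gives $k\le D/u$, as required.

Steps 1 and 2 cost $\tilde O(m^{\omega-1}n(t+1))\subseteq\tilde O(m^{\omega-2}n(m+D))$ by Proposition 3.1. Step 4 is within this bound by (T2). So are the products $KM$ and $U'K$, by Lemma 2.1(c) with $S=DH_m$. The recursion has depth at most $1+\log_2m$. ∎

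*Proof of Theorem 1.1.* Run Algorithm 2 with $\mathbf r=\operatorname{rdeg}M$, and compute $W=UM$ by Lemma 2.1(c). Both $\operatorname{rdeg}U$ and $\operatorname{rdeg}W$ are at most $\operatorname{rdeg}_{\mathbf r}U$. As $\deg W\le D\le md$, the Hermite shift gives an echelon form. ∎

## 5 Bases of nearly minimal degree

For a basis, the leading monomials are prescribed. Passing to a submodule as above may lose them, so we must keep all $m$ rows while the degree bound $t$ grows. We will show that, for any $t$, only $O(m+D\log m)$ coefficients need to be considered.

Assume that $M$ is reduced, and let $\mathbf r=\operatorname{rdeg}M$ and $D=|\mathbf r|$. Algorithm 2 provides $\pi$ and a matrix $U$. Write $u_i$ for its rows and $\ell_i=\deg_{\mathbf r}u_i$, so that $\sum_i\ell_i\le DH_m$.

Following [NRS18], we then obtain $\hat{\mathbf s}$ and the unimodular matrix $V$ with $M=VP$ from (T3), without computing all of $P$. Each diagonal entry of $P_{*,\pi}$ has strictly the largest degree in its column, so the entries of its inverse have degree at most zero. Hence $\operatorname{rdeg}V\le\mathbf r$, and the reversal $\tilde V$ is defined. Its determinant is a nonzero constant times $z^D$.

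### 5.1 Removing the middle coefficients

Fix $t\ge0$. Since $M$ is reduced,
$$\mathcal Q_t:=\{q:\deg(qP)\le t\}=\{\lambda V:\deg_{\mathbf r}\lambda\le t\}.$$
Its elements have degree at most $t$. By (2), $\nu_j\le t$ if and only if some $q\in\mathcal Q_t$ has $\operatorname{lm}_{\hat{\mathbf s}}(q)=e_j$.

**Lemma 5.1.** *A vector $q$ of degree at most $t$ belongs to $\mathcal Q_t$ if and only if $z^tq(1/z)$ is in the row space of $\tilde V$.*

*Proof.* The vector $\lambda=qV^{-1}$ is polynomial, and (3) gives $z^tq(1/z)\tilde V^{-1}=\lambda^{[t]}$. This is polynomial in $z$ exactly when $\deg_{\mathbf r}\lambda\le t$. ∎

Call a monomial $x^ae_i$ with $0\le a\le t$ *outer* if $a\le\ell_i$ or $a\ge t-\ell_i$. In particular, each $e_j$ is outer.

**Lemma 5.2.** *If $\nu_j\le t$, then some $q\in\mathcal Q_t$ with $\operatorname{lm}_{\hat{\mathbf s}}(q)=e_j$ involves only outer monomials.*

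*Proof.* By (1), $\operatorname{lm}_{\hat{\mathbf s}}(u_iV)=x^{a_i}e_i$ for some $a_i$, and $0\le a_i\le\deg(u_iV)\le\ell_i$. Take $q\in\mathcal Q_t$ with leading monomial $e_j$. Let $x^ae_i$ be its largest monomial that is not outer, if there is one. Then $\ell_i<a<t-\ell_i$, so $x^{a-a_i}u_iV$ lies in $\mathcal Q_t$ and has leading monomial $x^ae_i$.

Subtracting a scalar multiple of this vector from $q$ removes $x^ae_i$ and otherwise affects only smaller monomials. The leading monomial $e_j$ is preserved. Repeating this removes all monomials that are not outer. ∎

We now parametrize the vectors made of outer monomials. In column $i$, the reversed exponents $t-a$ of the outer monomials form the two intervals $[0,\ell_i]$ and $[t-\ell_i,t]$ if $t>2\ell_i$, and the single interval $[0,t]$ otherwise. List all these intervals, the $l$th having column $i_l$, first element $\beta_l$ and $d_l$ elements. Their number $L$ and total length $N$ satisfy
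$$m\le L\le2m,\qquad N=|\mathbf d|\le2(m+DH_m).\tag{4}$$

Let $E$ be the $L\times m$ matrix with rows $z^{\beta_l}e_{i_l}$. The identity
$$z^tq(1/z)=gE\tag{5}$$
defines a bijection between the vectors $q$ made of outer monomials and the vectors $g\in\mathbb K[z]^{1\times L}$ with $\operatorname{cdeg}g<\mathbf d$. Position $(b,l)$ of $g$ corresponds to the monomial $x^{t-\beta_l-b}e_{i_l}$.

Order the positions by decreasing monomials in the $\hat{\mathbf s}$-order. Then $(b,l)\prec(b+1,l)$, and the first position of $g$ corresponds to $\operatorname{lm}_{\hat{\mathbf s}}(q)$. Let $p_j$ be the position corresponding to $e_j$. Finally, put
$$\mathcal R=\{g:gE\text{ is in the row space of }\tilde V\},\qquad\mathbf y=(t+1-d_l)_l\ge0.$$

**Lemma 5.3.** *Let $F$ consist of the rows of $\mathbf y$-degree at most $t$ in the $\mathbf y$-Popov basis of $\mathcal R$, and let $\boldsymbol\gamma=\operatorname{rdeg}_{\mathbf y}F$. In the instance $(F,\mathbf d,\boldsymbol\gamma,\prec)$ of Section 3, we have $c(p_j)\le t$ if and only if $\nu_j\le t$. In that case, for a witness $h$, the vector $g=hF$ corresponds under (5) to some $q\in\mathcal Q_t$ with leading monomial $e_j$.*

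*Proof.* The conditions $\operatorname{cdeg}g<\mathbf d$ and $\deg_{\mathbf y}g\le t$ are equivalent. In particular, $\operatorname{cdeg}F<\mathbf d$. By the predictable degree property, the elements of $\mathcal R$ satisfying these conditions are exactly the products $hF$ with $\deg_{\boldsymbol\gamma}h\le t$. Truncation modulo $z^{\mathbf d}$ leaves them unchanged. By Lemma 5.1, they correspond to the elements of $\mathcal Q_t$ made of outer monomials. The claims follow from Lemma 5.2 and (2). ∎

Although $E$ may have large degree, its rows are monomials and can be reduced by repeated squaring.

**Lemma 5.4.** *The $\mathbf y$-Popov basis of $\mathcal R$ can be computed in $\tilde O(m^\omega d\log(t+2))$ operations.*

*Proof.* Compute the Hermite form $G$ of $z\tilde V$, in $\tilde O(m^\omega d)$ operations [LNZ17]. In the notation of (T4), $\Delta=m+D$ and $\mathcal R=\{g:\operatorname{Rem}(g\,zE)=0\}$. It is thus enough to compute $\operatorname{Rem}(zE)$.

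Since $z$ divides $G$, we have $\operatorname{Rem}(I)=I$, and (T4) gives $R_0=\operatorname{Rem}(zI)$. Define $R_{i+1}=\operatorname{Rem}(R_iR_i)$. By induction, $vR_i$ is congruent to $z^{2^i}v$ modulo the row space of $G$, for every row vector $v$.

Start from the rows $e_{i_l}$. For each $i\le\log_2(t+1)$, take the rows $v$ for which the $i$th binary digit of $\beta_l+1$ is one, and replace them by $\operatorname{Rem}(vR_i)$. This takes at most two applications of (T4) per digit, and produces $\operatorname{Rem}(zE)$. ∎

### 5.2 An output-sensitive algorithm

> **Algorithm 3: SmallBasis**
>
> *Input:* $M\in\mathbb K[x]^{m\times n}$ of full row rank, $\mathbf s\in\mathbb Z^n$.
> *Output:* an $\mathbf s$-weak Popov basis with row degrees at most $(1+\varepsilon)\boldsymbol\nu$.
>
> 1. If $M$ is not reduced, replace it by its Popov form. Set $\mathbf r\leftarrow\operatorname{rdeg}M$.
> 2. Obtain $\pi$ and $\ell_1,\dots,\ell_m$ from SmallForm$(M,\mathbf r,\mathbf s)$, then $V$ and $\hat{\mathbf s}$ from (T3).
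> 3. For $t=0,1,\lfloor1+\varepsilon\rfloor,\lfloor(1+\varepsilon)^2\rfloor,\dots$, until all of $1,\dots,m$ have been selected:
>    - (a) Build the instance of Lemma 5.3 and run FirstTerms on it.
>    - (b) Select the indices $j$, not selected before, with $c(p_j)\le t$.
>    - (c) For these indices together, compute witnesses $h_j$, the vectors $q_j$ corresponding to $h_jF$, and $\lambda_j\leftarrow q_jV^{-1}\bmod x^{t+1}$.
> 4. Return the matrix with rows $\lambda_1M,\dots,\lambda_mM$.

**Proposition 5.5.** *For fixed $0<\varepsilon\le1$, Algorithm 3 meets its specification at cost $\tilde O(m^{\omega-2}n(md+|\boldsymbol\nu|))$. Without Steps 3(c) and 4, it costs $\tilde O(m^{\omega-1}nd)$.*

*Proof.* By Lemma 5.3, index $j$ is selected at the first threshold $t_j\ge\nu_j$. Thus
$$\nu_j\le t_j\le(1+\varepsilon)\nu_j.\tag{6}$$
At that point $q_j\in\mathcal Q_{t_j}$ has leading monomial $e_j$. Since $q_jV^{-1}$ has degree at most $t_j$, the truncation in Step 3(c) is exact. So $\lambda_jM=q_jP$ has degree at most $t_j$, and by (1) it has the leading monomial of $P_{j,*}$. By Section 2.1, these rows form an $\mathbf s$-weak Popov basis.

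Steps 1 and 2 cost $\tilde O(m^{\omega-1}nd)$, and Step 1 does not increase the degree of $M$. By (2), there are $O(\log(D+2))$ rounds, all with $t\le2D$. In each round, Step 3(a) costs $\tilde O(m^\omega d)$ by Lemma 5.4, Proposition 3.1 in dimension $2m$, and (4).

If $\kappa$ indices are selected, Step 3(c) costs $\tilde O(m^{\omega-1}(md+\kappa t))$. Indeed, the witnesses come from Proposition 3.1, the products $h_jF$ from Lemma 2.1(a), and the $\lambda_j$ from (T5). By (6), the quantities $\kappa t$ sum to at most $2|\boldsymbol\nu|$ over all rounds. Step 4 is covered by Lemma 2.1(c) with $S=D+2|\boldsymbol\nu|$. ∎

Theorem 1.2 follows, with the thresholds $t_j$ as the estimates of the $\nu_j$. When the input is already reduced, as a generic one is, the rows $\lambda_j$ also form the unimodular transformation from $M$ to the output.

## 6 Generic and worst-case sizes

We use a theorem of De Terán, Dopico, Mackey and Van Dooren [DDMV16]: any two nonempty tuples of nonnegative integers with equal sums are the row degrees of a pair of dual minimal bases. These are two reduced matrices, each a left kernel basis of the transpose of the other.

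**Lemma 6.1.** *The following holds for generic $M$ of degree $d$. Let $J$ be any set of $m-k$ columns, with $1\le k<m$, and let $0\le w\le md$. Consider the map $\lambda\mapsto\lambda M_{*,J}$ from vectors of degree less than $w$ to vectors of degree less than $w+d$. It is injective if $kw\le(m-k)d$, and surjective if $kw\ge(m-k)d$.*

*Proof.* The dimension of the source minus that of the target is $kw-(m-k)d$, so the claim is that the map has maximal rank. There are finitely many pairs $(J,w)$, and maximal rank means that some maximal minor is nonzero. It therefore suffices to give one example for each pair.

Choose nonnegative integers $\eta_1,\dots,\eta_k$ that sum to $(m-k)d$ and differ by at most one. By the theorem above, we can choose $M_{*,J}$ with all column degrees $d$ and with a reduced left kernel basis of row degrees $\eta_i$. The kernel of the map then has dimension
$$\sum_i\max(0,w-\eta_i)=\max(0,\,kw-(m-k)d),$$
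so its rank is maximal. ∎

*Proof of Theorem 1.3.* We add the generic condition that all $m\times m$ minors of the coefficient of $x^d$ in $M$ are nonzero. Then, for $\lambda\ne0$, the vector $\lambda M$ has degree $\deg\lambda+d$, and at least $n-m+1$ of its entries have this degree. If $\lambda M$ vanishes on $m-k$ columns, injectivity for $w=\lfloor(m-k)d/k\rfloor$ gives
$$\deg(\lambda M)\ge\lfloor(m-k)d/k\rfloor+d=\lfloor md/k\rfloor.\tag{7}$$
This also holds trivially for $k=m$.

(1) The $k$th row from the bottom of an echelon matrix vanishes on the first $m-k$ columns, so (7) applies. This row therefore has size at least $(n-m+1)md/k$, and we sum over $k$.

(2) Let $1\le i<m$. Apply Lemma 6.1 with $J=\{1,\dots,i\}$, $k=m-i$ and $w=\lceil id/k\rceil$. Surjectivity gives a vector of the row space whose first $i$ entries are $0,\dots,0,1$ and whose degree is at most $w-1+d<md/k$. Hence the first $m-1$ pivots of the Hermite form equal $1$ and lie on the diagonal. These $m-1$ vectors, together with the last row of the Hermite form, make an echelon basis. The last row has degree at most $md$, so the degrees sum to at most $md(1+H_{m-1})$.

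On the other hand, each row of the Hermite form vanishes on at least $m-2$ of the first $m-1$ columns. By (7), each of its $m$ rows has size at least $(n-m+1)md/2$.

(3) Let $B$ be the $m\times m$ matrix with $1$ on the diagonal, $-x^d$ on the subdiagonal, and zeros elsewhere, which appears in [LNZ17, Sec. 3]. Following the pattern of the example in [NRS18, Sec. 1], take $M=[B\ \ I\ \cdots\ I]$. Its Hermite form is $[I\ \ B^{-1}\ \cdots\ B^{-1}]$, where $B^{-1}$ is lower triangular with entries $x^{(i-j)d}$.

Every echelon basis is thus $[C\ \ CB^{-1}\ \cdots\ CB^{-1}]$, with $C$ unimodular and upper triangular. The diagonal entries of $C$ are nonzero constants. For $j\le i$,
$$(CB^{-1})_{i,j}=x^{(i-j)d}\Big(C_{i,i}+\sum_{l>i}C_{i,l}\,x^{(l-i)d}\Big).$$
The factor in parentheses has nonzero constant term, so this entry has degree at least $(i-j)d$. Summing over $j\le i$ and over the $n/m-1$ copies of $CB^{-1}$ gives size at least $(n/m-1)(m^3-m)d/6=(n-m)(m^2-1)d/6$. ∎
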